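\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\disc}{\mathrm{disc}_M}
\newcommand{\Disc}{\mathrm{Disc}_M}
\newcommand{\Err}{\mathrm{Err}_M}
\newcommand{\Opt}{\mathrm{Opt}_M}
\newcommand{\tphi}{\tilde{\phi}}
\newcommand{\bz}{\mathbf{z}}
\allowdisplaybreaks

\title{Chemical Reaction Networks of Depth $O(\sqrt n)$\\ Learn Correlations of Order $n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
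Jaffard and Sbalzarini proved an oracle inequality for a chemical reaction network that classifies samples from correlations among $n$ of its $|I|$ input species. To compete with all such correlations, their network uses on the order of $|I|^n$ reactions with $n$ input reactants each. We construct a mass-action network without hidden layers that competes with the same oracle, up to an asymptotic loss $\varepsilon$, using on the order of $|I|^d$ reactions with at most $d\le\sqrt{(2n+1)\ln(2/\varepsilon)}$ input reactants. For each $d$, the loss is twice the error of the best degree-$d$ approximation of a product of $n$ bits. We prove that this value is exactly optimal for time-varying inputs: it cannot be lowered by hidden layers, nor by any network with $o(|I|^{d+1})$ reactions. When given the same correlations as the earlier network, ours satisfies the earlier inequality with no renormalization error, with a better dependence on class imbalance, and against a stronger oracle. Finally, we find the threshold at which depth $d$ suffices to learn classes defined by feature correlations, and we bound the classification error above this threshold.
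\end{abstract}

\section{Introduction}

A cell often has to respond to the coincidence of several signals. Mass-action kinetics offers a direct detector of coincidences, since a reaction with $n$ reactants proceeds at a rate proportional to the product of their concentrations. Such detectors are expensive. Reactions of high order are hard to realize, and a cell that does not know which $n$ signals matter seems to need one reaction for each candidate set. How much of this cost does learning really require?

Learning rules have been implemented in chemical reaction networks (CRNs) in several ways, including perceptrons \citep{BTL} and gradient descent for generative models \citep{POG}. The closest work to ours is that of \citet{JS}, who adapted the spiking network of \citet{CHANI} to a CRN and proved an oracle inequality for it. Their network is built on a family $J$ of sets of $n$ input species, and $n$ is called its depth. After $M$ samples, its discrepancy $\Disc$, which is the average lead of the correct output species over the others, satisfies
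\begin{equation}\label{eq:JS}
\Disc\ \ge\ \Opt(J)-C\Big(|J|\exp(-C'T_{\rm renorm})+\sqrt{\ln|J|/M}\Big).
\end{equation}
Here $\Opt(J)$ is the discrepancy of the best constant weights on $J$, and $T_{\rm renorm}$ is the waiting time between samples. If each class makes up at least a fraction $\xi$ of the samples, their proof gives the last term a coefficient of order $\xi^{-1}$. The oracle in \eqref{eq:JS} only uses correlations that are wired into the network. To compete with all sets of $n$ inputs, one must take $|J|=\binom{|I|}{n}$. We know of no later strengthening of this result.

Here, we show that a CRN can compete with correlations for which it has no reaction, and we determine exactly how well. Our network keeps the main features of the earlier one. It has no hidden layer, it alternates between presentations and pauses, and species of different classes do not interact. The difference is that each output is produced by a titration, and two gate species use the state of this titration to decide whether the weights should change.

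We obtain the following results. First, the network satisfies \eqref{eq:JS} with the whole error term replaced by $4\sqrt{\ln(2|J|)/(\xi M)}$, for a fixed waiting time, and it also competes with signed weights of any size (Theorem~\ref{th:oracle}(i)). Second, a single network of depth $d$ competes with the oracles of all depths $n$, up to a loss $\Delta_d(n)\le 2\exp(-(d+1)^2/(2n+1))$ (Theorem~\ref{th:oracle}(ii)). Third, no reaction network of that depth has a smaller loss, whatever its internal structure, and a smaller loss requires order $|I|^{d+1}$ reactions at any depth (Theorem~\ref{th:lower}). Together these results give the optimal depth and the optimal exponent of the network size for every accuracy (Corollary~\ref{cor:size}). Fourth, the same quantity $\Delta_d(n)$ decides whether classes defined by correlations can be learned at depth $d$ (Theorem~\ref{th:classes}).

Several tools come from learning theory. Replacing conjunctions by low-degree polynomials is the idea behind the algorithms of \citet{KSer} and \citet{KKMS}. The relevant degrees were determined by \citet{NS}, \citet{KLS}, and \citet{BCWZ}. Their dual description by distributions with equal marginals appears in \citet{LN} and \citet{BIVW}. Our dimension count follows the approximate-rank method of \citet{KShe} and \citet{She}; see \citet{GKK} for related bounds on correlational statistical queries. The weight update is an unnormalized exponentiated gradient rule \citep{KW} with a second-order correction \citep{CMS}, analyzed by reward--regret duality \citep{SM}. What we add is a chemical mechanism that realizes this learning rule with controlled error in finite time, and lower bounds for general reaction networks that match its guarantee.

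\section{Problem setting}\label{sec:setting}

We use the setting of \citet{JS}. Species are written in upper case and their concentrations in lower case. We write $[M]=\{1,\dots,M\}$, and $\mathcal P_J$ for the set of probability vectors indexed by $J$.

There is a finite set $K$ of at least two classes. Sample $m\in[M]$ has a label $k_m\in K$. It is presented during $[T^0_m,T^1_m]$ by prescribing continuous concentrations $x^i(t)$ of the catalytic input species $(X^i)_{i\in I}$. The prediction is the class whose output species $X^k$ is most abundant at time $T^1_m$. A pause $[T^1_m,T^2_m]$ follows, with $T^2_m=T^0_{m+1}$. The samples and their order are arbitrary. Class $k$ has $M^k\ge1$ samples, and as in the earlier work the rate constants may depend on these numbers. We set
\[
M_*:=\min_{k\in K}M^k ,
\]
so that $M_*\ge\xi M$ in the notation of the introduction.

\subsection{Network architecture}

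\begin{definition}[Flux]
The flux of a set $j\subset I$ is $\Phi^j:=\prod_{i\in j}x^i$, with $\Phi^\emptyset=1$. Its integral over $[T^0_m,T^1_m]$ is denoted by $\phi^j_m$.
\end{definition}

The network is built on a nonempty family $J$ of subsets of $I$, and its depth is $\max_{j\in J}|j|$. One possible choice is the family returned by the selection phase of \citet{JS}. Two others are $J_n$, the family of all sets of size $n$, and $J_{\le d}$, the family of all sets of size at most $d$.

\begin{assumption}[Bounded flux]\label{as:flux}
$\Phi^j\le1$ for every $j\in J$.
\end{assumption}

To compare different depths, we bound the inputs themselves.

\begin{assumption}[Bounded inputs]\label{as:input}
$x^i\le 1$ for every $i\in I$.
\end{assumption}

We take $T^0_m=2m-2$ and $T^1_m=2m-1$. This and the bound $1$ are normalizations. For other durations, one divides the rate constants used in each interval by its length. For a flux bound $\alpha$, one also divides the rate constants in \eqref{eq:forward} below by $\alpha$. The unit of output concentration is the ceiling on the output of the oracle, which is $a_1(b_1/b_2)^2\alpha T_{\rm learn}$ in the notation of \citet{JS}. Our outputs stay in $[0,1]$ too, so no discrepancy is gained by amplification.

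\section{Description of the chemical reaction network}\label{sec:crn}

All reactions follow deterministic mass-action kinetics. We write catalysts below the arrow, so that $B\xrightarrow[C]{\lambda}B'$ stands for $B+C\xrightarrow{\lambda}B'+C$. An omitted rate constant equals $1$.

For each class $k$ there are weight species $W^{j\to k}_\pm$ for $j\in J$, drive species $U^k_\pm$, the output species $X^k$, and gate species $G^k_\pm$. The output and the gates have inactive forms $\bar X^k$ and $\bar G^k_\pm$. Trace species $Y^j$, $j\in J$, are shared by all classes. Initially $w_\pm^{j\to k}=1/(2|J|)$, the inactive forms have concentration $1$, and the other species just listed are absent.

A shared catalyst $A$ is produced at all times by
\begin{equation}\label{eq:clock}
\emptyset\longrightarrow A_1,\qquad \emptyset\xrightarrow[A_1]{2}A_2,\qquad \emptyset\xrightarrow[A_2]{3}A .
\end{equation}
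The species $A_1,A_2,A$ start at concentrations $4,16,64$, which gives $a(t)=(t+4)^3$.

\subsection{Presentation phase}

Three groups of reactions run during $[T^0_m,T^1_m]$, for all $j\in J$ and $k\in K$. None of them uses the label. The \emph{forward pass} produces the drive species and records the fluxes:
\begin{equation}\label{eq:forward}
\emptyset\xrightarrow[W_\pm^{j\to k}+\sum_{i\in j}X^i]{}U^k_\pm,\qquad\qquad
\emptyset\xrightarrow[\sum_{i\in j}X^i]{}Y^j .
\end{equation}
In the \emph{titration network}, the drive species are consumed as they switch the output on and off:
\begin{equation}\label{eq:titration}
U^k_++\bar X^k\xrightarrow[A]{}X^k,\qquad
U^k_-+X^k\xrightarrow[A]{}\bar X^k,\qquad
U^k_++U^k_-\xrightarrow[A]{}\emptyset .
\end{equation}
The \emph{gate network} is
\begin{equation}\label{eq:gates}
\begin{aligned}
&\bar G^k_+\xrightarrow[A+\bar X^k]{}G^k_+, &\quad&
\bar G^k_+\xrightarrow[A+U^k_-]{}G^k_+, &\quad&
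G^k_+\xrightarrow[A+U^k_+]{}\bar G^k_+,\\
&\bar G^k_-\xrightarrow[A+X^k]{}G^k_-, &&
\bar G^k_-\xrightarrow[A+U^k_+]{}G^k_-, &&
G^k_-\xrightarrow[A+U^k_-]{}\bar G^k_- .
\end{aligned}
\end{equation}
Thus $G^k_+$ closes when the output is saturated and positive drive is left over. Likewise, $G^k_-$ closes when the output is exhausted and negative drive is left over.

\subsection{Feedback phase}

The label acts during the pause $[T^1_m,T^2_m]$. Define
\begin{equation}\label{eq:c}
(\sigma^k_m,\,c^k_m):=\begin{cases}\big(+1,\ 1/M^k\big)&\text{if }k_m=k,\\
\big(-1,\ 1/((|K|-1)M^{k_m})\big)&\text{otherwise,}\end{cases}
\end{equation}
and let $L:=\ln(2|J|)$ and $\eta:=\sqrt{LM_*/2}$. With $\sigma=\sigma^k_m$ and $\lambda=\eta c^k_m$, the \emph{update network} is
\begin{equation}\label{eq:update}
W^{j\to k}_{\sigma}\xrightarrow[A+Y^j+G^k_\sigma]{\lambda}2W^{j\to k}_{\sigma},\qquad
W^{j\to k}_{-\sigma}\xrightarrow[A+Y^j+G^k_\sigma]{\lambda}\emptyset,\qquad
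W^{j\to k}_{\pm}\xrightarrow{\lambda^2}\emptyset .
\end{equation}
At the same time, the \emph{reset network} prepares the next presentation:
\begin{equation}\label{eq:reset}
Y^j\xrightarrow[A]{}\emptyset,\qquad U^k_\pm\xrightarrow[A]{}\emptyset,\qquad X^k\xrightarrow[A]{}\bar X^k .
\end{equation}
The traces $Y^j$ serve only the update. They do not lie on the path from the inputs to the prediction, so they do not form a hidden layer.

\subsection{Network complexity}\label{sec:complexity}

Counting the reactions \eqref{eq:update} for both values of $\sigma$, the network has $8|J||K|+2|J|+12|K|+3$ reactions and $O(|J||K|)$ species besides the inputs. For $J=J_{\le d}$ we have $|J|\le(|I|+1)^d$, and each reaction has at most $d$ input reactants.

The growth of $A$ takes the place of the limit $T_{\rm renorm}\to\infty$ in \eqref{eq:JS}, and it should be counted as a resource. When $M_*\ge2L$, which is the only case where our bounds are informative, no internal concentration exceeds $(2M+4)^3$ (Lemma~\ref{lem:book}). In the earlier network, the species that catalyze renormalization grow by a factor of at least $\exp(\xi\sqrt{2M\ln|J|})$ at the prescribed learning rate.

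\section{Performance measures}

The first definition is that of \citet{JS}, written with the coefficients \eqref{eq:c}.

\begin{definition}[Species and network discrepancy]
The discrepancy of species $X^k$ is $\disc^k:=\sum_m\sigma^k_mc^k_m\,x^k(T^1_m)$. The network discrepancy is
\begin{equation}\label{eq:Disc}
\Disc:=\frac1{|K|}\sum_{k}\disc^k
=\sum_m\frac{1}{|K|M^{k_m}}\cdot\frac1{|K|-1}\sum_{k\ne k_m}\big(x^{k_m}(T^1_m)-x^k(T^1_m)\big).
\end{equation}
\end{definition}

For outputs in $[0,1]$, both quantities lie in $[-1,1]$. Constant outputs give the value $0$, and perfect outputs give $1$.

\begin{definition}[Discrepancy with constant weights]
For $v\in\R^J$, write $v\cdot\phi_m=\sum_jv^j\phi^j_m$ and set
\[
\disc^k(v):=\sum_{m:\,k_m=k}c^k_m\min(1,v\cdot\phi_m)-\sum_{m:\,k_m\neq k}c^k_m\max(0,v\cdot\phi_m).
\]
For $v^K=(v^k)_{k\in K}$, set $\Disc(v^K):=|K|^{-1}\sum_k\disc^k(v^k)$. Finally, let
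\[
\Opt(J):=\max_{q^K\in(\mathcal P_J)^{K}}\Disc(q^K).
\]
\end{definition}

For $q\in\mathcal P_J$ and bounded fluxes, $q\cdot\phi_m$ lies in $[0,1]$ and the truncations have no effect. Hence $\Opt(J)$ is exactly the oracle of \eqref{eq:JS}, and $\Opt(J_n)$ is the oracle of depth $n$ with no set discarded. General weights can do much better. Suppose that each class consists of $\ell$ equally frequent patterns, each of which gives flux $1$ to a set of its own in $J$ and flux $0$ to the others. Then $\Opt(J)=1/\ell$, whereas weights in $\{0,1\}$ have discrepancy $1$.

\begin{definition}[Classification error]
Sample $m$ is misclassified if $x^k(T^1_m)\ge x^{k_m}(T^1_m)$ for some $k\ne k_m$. The error $\Err$ is the fraction of misclassified samples in a class, averaged over the classes.
\end{definition}

\section{Theoretical results}

Every bound in Sections~\ref{sec:pres} and \ref{sec:avg} holds for all training sequences satisfying the stated assumption. The proofs are in Appendix~\ref{app:proofs}.

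\subsection{Presentation phase}\label{sec:pres}

Let $s^k:=x^k+u^k_+-u^k_-$ be the \emph{score} of class $k$. The titration conserves it, so it accumulates the signed drive of the forward pass. Let $H^k_m:=\sum_j(w^{j\to k}_++w^{j\to k}_-)(T^0_m)$ be the total weight, and let $a_m:=a(T^0_m)=8(m+1)^3$.

\begin{proposition}[Gate inequalities]\label{prop:gate}
Suppose Assumption~\ref{as:flux} (bounded flux) holds, and let $e^k_m:=\sqrt{H^k_m/a_m}+1/a_m$. At time $T^1_m$, for every $z\in\R$,
\[
\min(1,z)-x^k\le g^k_+\,(z-s^k)+e^k_m,\qquad
x^k-\max(0,z)\le -g^k_-\,(z-s^k)+e^k_m .
\]
\end{proposition}

The advantage of any competing score $z$ over the actual output is therefore at most linear in $z-s^k$, up to $e^k_m$, and the slope is present in the system as a concentration. This holds whatever the state of the gates at the start of the presentation, and however fast the inputs vary.

\subsection{Average learning}\label{sec:avg}

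For $B\ge1$, define
\[
\Ec(B):=\frac{B\,\big(4\sqrt{\ln(2|J|)}+2\ln B\big)}{\sqrt{M_*}} .
\]

\begin{proposition}[Local regret bound]\label{prop:regret}
Suppose Assumption~\ref{as:flux} (bounded flux) holds. For all $k\in K$, $v\in\R^J$, and $B\ge\max(1,\|v\|_1)$,
\[
\disc^k\ge\disc^k(v)-\Ec(B).
\]
\end{proposition}

The network does not need to know $B$. Since $v$ may have negative entries, it can be the coefficient vector of a polynomial that imitates a flux of higher order. The next quantity measures the quality of the best imitation.

\begin{definition}[Depth gap]
For $n\ge1$ and $d\ge0$, let
\[
\Delta_d(n):=2\min_{p}\ \max_{\omega\in\{0,1\}^n}|p(\omega)-\omega_1\cdots\omega_n|,
\]
where $p$ ranges over the real multilinear polynomials of degree at most $d$.
\end{definition}

The gap is nonincreasing in $d$, equals $1$ for $d=0$, and vanishes exactly when $d\ge n$. As recalled in Appendix~\ref{app:poly},
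\begin{equation}\label{eq:gap}
\Delta_d(n)\le2\exp\Big(-\frac{(d+1)^2}{2n+1}\Big).
\end{equation}
Set $B_{n,d}:=1$ if $n\le d$, and $B_{n,d}:=(2n+1)^d$ otherwise. We can now state the main result.

\begin{theorem}[Oracle inequality]\label{th:oracle}\leavevmode
\begin{enumerate}
\item[(i)] Suppose Assumption~\ref{as:flux} (bounded flux) holds. For all $v^K\in(\R^J)^K$ and $B\ge\max(1,\max_k\|v^k\|_1)$, we have $\Disc\ge\Disc(v^K)-\Ec(B)$. In particular,
\[
\Disc\ \ge\ \Opt(J)-4\sqrt{\frac{\ln(2|J|)}{M_*}} .
\]
\item[(ii)] Suppose Assumption~\ref{as:input} (bounded inputs) holds and $J=J_{\le d}$. Then, for all $n\in[|I|]$ simultaneously,
\[
\Disc\ \ge\ \Opt(J_n)-\Delta_d(n)-\Ec(B_{n,d}).
\]
\end{enumerate}
\end{theorem}

Part (i) strengthens \eqref{eq:JS} with the same order of number of species. The renormalization term is absent, the factor $\xi^{-1}$ becomes $\xi^{-1/2}$, and the comparison extends to all real weights. Part (ii) has no counterpart in the earlier work. For fixed $n$ and $d$, its last term is $O(\sqrt{\ln(2|I|)/M_*})$, so the dependence on $|I|$ and $M$ is that of \eqref{eq:JS} with $J=J_n$. The smaller network pays for its size with the gap $\Delta_d(n)$ and with the constant $B_{n,d}$, neither of which depends on $|I|$.

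\subsection{Optimal depth and size}

One might hope to close the gap by assembling high-order products in hidden layers, or by using a few well-chosen reactions of high order. To rule this out, we consider a broad class of competitors, with inputs as in Assumption~\ref{as:input}.

\begin{definition}[Reaction system]\label{def:system}
Fix the class sizes $(M^k)_{k\in K}$. A reaction system has a state $\bz\in\R^S$, for some finite $S$, which includes the outputs $x^k$ and has a fixed initial value. It obeys
\[
\dot\bz=F_0(\bz)+\sum_{r=1}^R\kappa_r\big((x^i(t))_{i\in I}\big)\,F_r(\bz)
\]
during presentations, and $\dot\bz=F_0(\bz)$ during pauses. The \emph{sensors} $\kappa_r:[0,1]^I\to\R$ are fixed continuous functions. The vector fields $F_r$ are continuously differentiable. They may differ from one interval to the next, and in round $m$ they may depend on $k_1,\dots,k_m$. We require that:
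\begin{enumerate}
\item[(a)] $\bz$ stays in one bounded set on $[0,T^2_M]$, for all inputs and all orders of the labels;
\item[(b)] for given inputs, the outputs $x^k(T^1_m)$ depend on the labels only through $k_1,\dots,k_{m-1}$, and they lie in $[0,\beta]$ for a given $\beta>0$.
\end{enumerate}
The system has depth at most $d$ if each sensor depends on at most $d$ inputs.
\end{definition}

A reaction contributes at most one sensor if its rate is a function of the inputs times a function of the other concentrations. This covers mass action, as well as Hill or sigmoidal dependence on the inputs. There is no limit on hidden species, on interactions between classes, or on rate constants. Condition (b) prevents the system from copying the current label and fixes the output scale. Our network is a reaction system with $\beta=1$, and the learning phase of \citet{JS} is also one.

\begin{theorem}[Lower bound]\label{th:lower}
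Let $0\le d<n$, and consider any reaction system with $R$ sensors.
\begin{enumerate}
\item[(i)] If its depth is at most $d$ and $|I|\ge n|K|$, there is a training sequence on which
\[
\Disc\ \le\ \Opt(J_n)-\Delta_d(n)+\frac{3\beta}{\sqrt{M_*}} .
\]
\item[(ii)] If $|I|\ge4n^2|K|^2$, then, whatever its depth, there is a training sequence on which
\[
\Disc\ \le\ \Opt(J_n)-\Delta_d(n)+\frac{3\beta}{\sqrt{M_*}}
+4(|K|+1)\sqrt{(R+1)\Big(\frac{n^2|K|^2}{|I|}\Big)^{d+1}} .
\]
\end{enumerate}
In both cases, all samples of the same class can be taken identical.
\end{theorem}

The gap in Theorem~\ref{th:oracle}(ii) is thus the best possible, including its constant. Say that a family of reaction systems with $\beta=1$, one for each choice of class sizes, is \emph{$\varepsilon$-competitive with depth $n$} if
\[
\limsup_{M_*\to\infty}\ \sup\big(\Opt(J_n)-\Disc\big)\le\varepsilon,
\]
where the supremum runs over the training sequences. The depth and the number of reactions of a family are the largest ones among its members.

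\begin{corollary}[Optimal depth and size]\label{cor:size}
Let $\varepsilon\in[0,1)$, $|I|\ge4n^2|K|^2$, and $d_\varepsilon:=\min\{d:\Delta_d(n)\le\varepsilon\}$. Among the families that are $\varepsilon$-competitive with depth $n$, the least depth is $d_\varepsilon$. The least number of reactions is $\Theta(|I|^{d_\varepsilon})$ as $|I|\to\infty$, with constants depending on $n$, $|K|$, and $\varepsilon$. Our network with $J=J_{\le d_\varepsilon}$ attains both. For $\varepsilon>0$,
\[
d_\varepsilon\le\sqrt{(2n+1)\ln(2/\varepsilon)},
\]
and this is tight up to an absolute constant factor when $2^{1-n}\le\varepsilon\le2/3$.
\end{corollary}

The size $|I|^n$ is therefore necessary only if the tolerated loss is below $\Delta_{n-1}(n)$, which is exponentially small in $n$. For $n=100$ and $\varepsilon=0.1$, for instance, depth $24$ is enough.

The hard samples in Theorem~\ref{th:lower} fluctuate faster than the given system can follow. The setting of Section~\ref{sec:setting} allows this, and it is the situation in which a flux measures coincidence in time. We claim no lower bound for inputs that are constant during each presentation. Indeed, algorithms that see individual Boolean examples can learn conjunctions with an exponent below $\sqrt n$ \citep{CPS}.

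\subsection{When classes are defined by feature correlations}

\begin{assumption}[$(n,\ell,\gamma)$-decomposition]\label{as:dec}
Let $\gamma>0$. For each $k\in K$ there is a family $E^k\subset J_n$ with $|E^k|\le\ell$ such that $\sum_{j\in E^k}\phi^j_m$ is at least $\gamma$ when $k_m=k$, and is zero when $k_m\ne k$.
\end{assumption}

This is implied by the binary flux and class decomposition assumptions of \citet{JS}. It does not require binary fluxes, repeated samples, or equally frequent patterns.

\begin{theorem}[Learning threshold]\label{th:classes}
Suppose Assumption~\ref{as:input} (bounded inputs) holds.
\begin{enumerate}
\item[(i)] If $\gamma>\ell\Delta_d(n)$, then on every training sequence satisfying Assumption~\ref{as:dec}, our network with $J=J_{\le d}$ has
\[
\Disc\ge1-\Ec(B)\quad\text{and}\quad\Err\le(|K|-1)\,\Ec(B),\qquad\text{where } B=\frac{2\ell B_{n,d}}{\gamma-\ell\Delta_d(n)} .
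\]
For any $\gamma>0$, the same bounds hold with $B=\ell/\gamma$ if instead $J$ contains every $E^k$.
\item[(ii)] If $\gamma<\ell\Delta_d(n)$ and $|I|\ge\ell n|K|$, then every reaction system of depth at most $d$ has $\Disc\le3\beta/\sqrt{M_*}$ on some training sequence satisfying Assumption~\ref{as:dec}.
\end{enumerate}
\end{theorem}

The discrepancy that depth $d$ can guarantee in the limit thus jumps from $0$ to $1$ at $\gamma=\ell\Delta_d(n)$. By \eqref{eq:gap}, depth $\lfloor\sqrt{(2n+1)\ln(2\ell/\gamma)}\rfloor$ suffices for a vanishing error. The corresponding theorem of \citet{JS} uses depth $n$ and concerns the limiting weights, whereas ours concerns the predictions made during training.

\subsection{The roles of different network components}

Signed weights let fluxes of low order cancel each other and so imitate a flux of high order. The titration returns the resulting score to the range of the oracle. The gates stop the update once the output is correct and saturated. Without them, the update would reward each flux separately, and the weights would concentrate on the individually most discriminating fluxes. The slow decay in \eqref{eq:update} replaces renormalization: it makes the total weight a potential function and leaves the weights free to grow to the scale that the task needs. The classes share only catalysts that they do not modify, so the global guarantee still arises from local reactions.

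\section{Conclusion}

A mass-action network without hidden layers competes with correlations of order $n$ at depth $O(\sqrt{n\ln(2/\varepsilon)})$, and for time-varying inputs both its depth and the exponent of its size are optimal among reaction systems. In this worst-case sense, hidden layers bring no asymptotic benefit against the oracle. Three questions remain open: the best dependence of the statistical error on $n$ at optimal size, the size needed for slowly varying inputs under bounded rates, and whether our guarantees persist under stochastic kinetics.

\appendix
\section{Appendix}

\subsection{Details on the depth gap}\label{app:poly}

The facts in this subsection are known. We use the following theorem of \citet{BCWZ}; see also \citet[Section 2.2]{dW}. For $\delta\in[2^{-n},1/3]$, the least degree of a polynomial within $\delta$ of the OR of $n$ bits on $\{0,1\}^n$ is $\Theta(\sqrt{n\ln(1/\delta)})$. Complementing the inputs and the output gives the same statement for the product of $n$ bits.

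For the explicit bound \eqref{eq:gap} we use discrete Chebyshev polynomials, as does \citet{Wil} for a related problem. Let $d<n$. The Hahn polynomials $Q_0,\dots,Q_n$ with parameters $(0,0,n)$ have degrees $0,\dots,n$ and are orthogonal for the counting measure on $\{0,\dots,n\}$. They satisfy $Q_r(0)=1$ and
\[
\|Q_r\|^2=\frac{(n+r+1)!\,(n-r)!}{(2r+1)\,n!^2}
\]
\citep[Section 9.5]{KLSw}. Put $\tau_r:=\prod_{i=1}^r\frac{n-i+1}{n+i}$. Then $\|Q_r\|^{-2}=\tau_r-\tau_{r+1}$ and $\tau_{n+1}=0$. Let $P$ be the orthogonal projection of the indicator of $\{0\}$ onto the polynomials of degree at most $d$. Its squared Euclidean error is $\sum_{r>d}\|Q_r\|^{-2}=\tau_{d+1}$. Hence $P(n-\sum_i\omega_i)$, made multilinear using $\omega_i^2=\omega_i$, is within $\sqrt{\tau_{d+1}}$ of $\omega_1\cdots\omega_n$. With $t_i=(2i-1)/(2n+1)$, the $i$th factor of $\tau_{d+1}$ is $(1-t_i)/(1+t_i)\le\exp(-2t_i)$. Summing the $t_i$ gives \eqref{eq:gap}.

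\begin{lemma}\label{lem:primal}
Suppose Assumption~\ref{as:input} holds. For each $j\in J_n$ there is $p_j\in\R^{J_{\le d}}$ with $\|p_j\|_1\le B_{n,d}$ and $|p_j\cdot\phi_m-\phi^j_m|\le\Delta_d(n)/2$ for all $m$.
\end{lemma}

\begin{proof}
If $n\le d$, take the unit vector at $j$. Otherwise, let $p_j$ be the coefficient vector of an optimal polynomial $p$ in the variables $(x^i)_{i\in j}$. A multilinear function on $[0,1]^n$ attains its extrema at vertices, so the approximation holds on the whole cube, and we can integrate it in time. At vertices with at most $d$ ones we have $|p|\le1$. By M\"obius inversion, the coefficient of a monomial of degree $r\le d$ is a signed sum of $2^r$ such values. Hence $\|p_j\|_1\le\sum_{r\le d}\binom nr2^r\le(2n+1)^d$.
\end{proof}

\begin{lemma}\label{lem:dual}
For $d<n$, there are distributions $\mu,\nu$ on $\{0,1\}^n$ that have the same marginal on every set of at most $d$ coordinates and satisfy $\mu(1,\dots,1)=\Delta_d(n)$ and $\nu(1,\dots,1)=0$.
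\end{lemma}

\begin{proof}
By the duality between the $\ell_\infty$ and $\ell_1$ norms, there is $\psi:\{0,1\}^n\to\R$ that is orthogonal to all polynomials of degree at most $d$ and has $\|\psi\|_1=1$ and $\psi(1,\dots,1)=\Delta_d(n)/2>0$. Its positive and negative parts have mass $1/2$ each. Take $\mu=2\psi_+$ and $\nu=2\psi_-$. The marginals agree because a function of $d$ bits is a polynomial of degree at most $d$.
\end{proof}

\subsection{Proofs}\label{app:proofs}

Up to the end of the proof of Proposition~\ref{prop:regret}, we fix a class $k$ and omit it from the notation.

\subsubsection{Rate equations}

Concentrations stay nonnegative, and $x+\bar x=g_\pm+\bar g_\pm=1$. During a presentation the weights are constant. Let $f_\pm:=\sum_jw^j_\pm\Phi^j\in[0,H_m]$, and put
\[
b_+:=1-x+u_-,\qquad b_-:=x+u_+ .
\]
Reactions \eqref{eq:forward}--\eqref{eq:gates} give $\dot x=a u_+(1-x)-a u_-x$ and, for $\sigma\in\{+,-\}$,
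\begin{equation}\label{eq:ode}
\dot u_\sigma=f_\sigma-a u_\sigma b_\sigma,\qquad
\dot b_\sigma=f_{-\sigma}-a u_\sigma b_\sigma,\qquad
\dot g_\sigma=a\big((1-g_\sigma)b_\sigma-g_\sigma u_\sigma\big).
\end{equation}
Moreover,
\begin{equation}\label{eq:score}
b_+-u_+=1-s,\qquad b_--u_-=s,\qquad \dot s=f_+-f_- .
\end{equation}
With $w_m:=(w^j_+-w^j_-)_{j\in J}(T^0_m)$ and $s_m:=s(T^1_m)$, we get $s_m=s(T^0_m)+w_m\cdot\phi_m$.

During a pause the gates are constant, while $\dot y^j=-ay^j$ and $\dot s=-as$. Define
\[
g_m:=g_{\sigma_m}(T^1_m),\qquad\lambda_m:=\eta c_m,\qquad
\tphi^j_m:=\int_{T^1_m}^{T^2_m}ay^j\,dt=\phi^j_m+y^j(T^0_m)-y^j(T^2_m).
\]
The equations of the update network are linear in the weights, and their solution is
\begin{equation}\label{eq:w}
w^j_\pm(T^2_m)=w^j_\pm(T^0_m)\exp\big(\pm\theta^j_m-\lambda_m^2\big),\qquad
\theta_m:=\lambda_m\sigma_mg_m\tphi_m .
\end{equation}
These formulas also show that no concentration blows up. We write $H_{M+1}$ for the total weight at $T^2_M$.

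\subsubsection{Proof of Proposition~\ref{prop:gate}}

Fix $\sigma$, write $u,b,g$ for $u_\sigma,b_\sigma,g_\sigma$, and let $D_\sigma:=(1-g)b+gu\ge0$. By \eqref{eq:ode},
\begin{align*}
\dot D_\sigma&=(1-g)f_{-\sigma}+gf_\sigma-aub+a\big((1-g)b-gu\big)(u-b)\\
&=(1-g)f_{-\sigma}+gf_\sigma-a\big((1-g)b^2+gu^2\big)\ \le\ H_m-a_mD_\sigma^2 ,
\end{align*}
where the last step uses the convexity of the square and $a\ge a_m$. The function
\[
\bar D(t):=\sqrt{H_m/a_m}+\frac1{a_m(t-T^0_m)}
\]
tends to infinity as $t\downarrow T^0_m$, and its derivative is strictly larger than $H_m-a_m\bar D^2$. So there can be no first time at which $D_\sigma$ reaches $\bar D$, and $D_\sigma(T^1_m)\le e_m$.

By \eqref{eq:score},
\[
g_+(1-s)+D_+=b_+\ge1-x,\qquad g_-s+D_-=b_-\ge x .
\]
Since $g_\pm\in[0,1]$, we also have $\min(1,z)\le1-g_++g_+z$ and $\max(0,z)\ge g_-z$. Combining these inequalities proves the proposition.\qed

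\subsubsection{Proof of Proposition~\ref{prop:regret}}

If $M_*<2L$, then $\Ec(B)>2$, and the claim follows from $\disc^k\ge-1$ and $\disc^k(v)\le1$. Assume now that $M_*\ge2L$. By \eqref{eq:c},
\begin{equation}\label{eq:V}
\lambda_m\le\frac{\eta}{M_*}\le\frac12,\qquad
\sum_mc_m^2=\frac1{M^k}+\sum_{k'\ne k}\frac1{(|K|-1)^2M^{k'}}\le\frac2{M_*},\qquad
\sum_m\lambda_m^2\le L .
\end{equation}
We first control what is left over from earlier rounds. Let
\[
\zeta_m:=m^2\exp(-8m^3)\le\frac{0.01}{(m+1)^2}.
\]

\begin{lemma}\label{lem:book}
Suppose Assumption~\ref{as:flux} holds and $M_*\ge2L$. For every $m\in[M]$,
\begin{gather*}
\|\tphi_m-\phi_m\|_\infty\le\zeta_m,\qquad
|s_m-w_m\cdot\tphi_m|\le\frac{0.01}{m+1},\qquad e_m\le\frac{0.39}{m+1},\\
H_{m+1}\le H_m+w_m\cdot\theta_m\le m+1 .
\end{gather*}
No concentration other than those of the inputs exceeds $(2M+4)^3$.
\end{lemma}

\begin{proof}
A presentation adds at most $1$ to $y^j$. Pause $l$ multiplies $y^j$ and $s$ by a factor in $[0,\exp(-8(l+1)^3)]$. Hence $y^j(T^0_m)$ and $y^j(T^2_m)$ both lie in $[0,\zeta_m]$, which gives the first bound.

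We prove the others by induction, starting from $H_1=1$. Suppose $H_l\le l$ for all $l\le m$. Presentation $l$ changes $s$ by at most $l$, so $|s(T^0_m)|\le\zeta_m$. It follows that
\[
|s_m-w_m\cdot\tphi_m|\le(1+H_m)\zeta_m\le\frac{0.01}{m+1},\qquad
e_m\le\frac{8^{-1/2}+1/32}{m+1}\le\frac{0.39}{m+1}.
\]
For $\theta=\pm\theta^j_m$ we have $|\theta|\le1.01\lambda_m\le0.505$. The Taylor series of the logarithm gives
\[
\theta-\ln(1+\theta)\le\theta^2\Big(\frac12+\frac{|\theta|}{3(1-|\theta|)}\Big)\le0.85\,\theta^2\le\lambda_m^2 ,
\]
that is, $\exp(\theta-\lambda_m^2)\le1+\theta$. Summing \eqref{eq:w} over $j$ and both signs yields $H_{m+1}\le H_m+w_m\cdot\theta_m$. Proposition~\ref{prop:gate} with $z=0$ gives $\sigma_mg_ms_m\le1+e_m$. Therefore $w_m\cdot\theta_m\le\lambda_m(1+e_m+0.01)\le1$, which completes the induction.

Finally, a weight at most doubles within a pause, and we have $u_\pm\le M^2$, $y^j\le M$, and $a\le(2M+4)^3$. The species $A_1$ and $A_2$ are less abundant than $A$.
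\end{proof}

Let $\Theta:=\sum_m\theta_m$ and $z:=\|\Theta\|_\infty-2L$. Every weight starts at $\exp(-L)$. By \eqref{eq:w} and \eqref{eq:V}, the largest final weight is at least $\exp(z)$. With Lemma~\ref{lem:book}, this gives
\[
\exp(z)\le H_{M+1}\le1+\sum_mw_m\cdot\theta_m .
\]
We now use $Bz\le\exp(z)+B\ln B-B$ and $B\ge1$:
\[
v\cdot\Theta\le Bz+2BL\le\sum_mw_m\cdot\theta_m+B(\ln B+2L).
\]
Dividing by $\eta$, we obtain
\begin{equation}\label{eq:lin}
\sum_mc_m\sigma_mg_m\,(v-w_m)\cdot\tphi_m\le\frac{B(\ln B+2L)}{\eta}.
\end{equation}
Apply Proposition~\ref{prop:gate} to the competing score $v\cdot\phi_m$, using its first inequality when $k_m=k$ and its second otherwise. Together with Lemma~\ref{lem:book}, this gives
\begin{align*}
\disc^k(v)-\disc^k&\le\sum_mc_m\big(\sigma_mg_m(v\cdot\phi_m-s_m)+e_m\big)\\
&\le\sum_mc_m\sigma_mg_m\,(v-w_m)\cdot\tphi_m+\sum_m\frac{Bc_m}{2(m+1)} .
\end{align*}
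By the Cauchy--Schwarz inequality and \eqref{eq:V}, the last sum is at most $\frac B2\sqrt{2/M_*}\sqrt{\pi^2/6-1}\le0.57B/\sqrt{M_*}$. Using \eqref{eq:lin} and then $\sqrt L\ge\sqrt{\ln2}>0.83$, we conclude that
\[
\disc^k(v)-\disc^k\le\frac B{\sqrt{M_*}}\Big(2\sqrt{2L}+\sqrt{2/L}\,\ln B+0.57\Big)\le\Ec(B).\tag*{\qedsymbol}
\]

\subsubsection{Proof of Theorem~\ref{th:oracle}}

Part (i) is the average of Proposition~\ref{prop:regret} over $k$. For probability vectors we can take $B=1$.

For part (ii), let $q^K$ attain $\Opt(J_n)$, and set $v^k:=\sum_{j\in J_n}q^{j\to k}p_j$, where $q^{j\to k}$ are the entries of $q^k$ and $p_j$ comes from Lemma~\ref{lem:primal}. Then $\|v^k\|_1\le B_{n,d}$ and $|v^k\cdot\phi_m-q^k\cdot\phi_m|\le\Delta_d(n)/2$. Both truncations in the definition of $\disc^k(\cdot)$ are $1$-Lipschitz, and the coefficients in each of its two sums add up to $1$. Hence $\disc^k(v^k)\ge\disc^k(q^k)-\Delta_d(n)$, and part (i) gives the result.\qed

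\subsubsection{Indistinguishable samples}

For a distribution $\mu$ on $\{0,1\}^I$, let $\mu(h)$ denote the mean of a function $h$. The next lemma turns such distributions into signals by rapid switching, as in the theory of relaxed controls \citep{Warga}.

\begin{lemma}\label{lem:avg}
Consider a reaction system, and let $(\mu_k)_{k\in K}$ be distributions on $\{0,1\}^I$ such that, for each $r$, $\mu_k(\kappa_r)$ does not depend on $k$. For every $\delta>0$ there is a training sequence, with one input signal per class, on which
\[
\Disc\le\frac{2\beta}{\sqrt{M_*}}+\delta\qquad\text{and}\qquad
|\phi^j_m-\mu_{k_m}(\Phi^j)|\le\delta\quad\text{for all }j\subset I,\ m\in[M].
\]
Moreover, $\phi^j_m=0$ whenever $\mu_{k_m}(\Phi^j)=0$.
\end{lemma}

\begin{proof}
\emph{Step 1: the signals.} Fix an integer $N\ge2$ and cut $[0,1]$ into $N$ equal periods. For class $k$, cut each period into slots of length $\mu_k(\{\omega\})/N$, one for each $\omega$ in the support of $\mu_k$. On the slot of $\omega$, let $o^k(t):=\vartheta(t)\,\omega$. Here $\vartheta$ is continuous with values in $[0,1]$, vanishes at both ends of the slot, and equals $1$ on a fraction $1-1/N$ of it. Then $o^k$ is continuous. For every continuous $h$ on $[0,1]^I$ and every $t\in[0,1]$,
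\begin{equation}\label{eq:chatter}
\Big|\int_0^t\big(h(o^k(t'))-\mu_k(h)\big)\,dt'\Big|\le\frac{4\|h\|_\infty}{N},
\end{equation}
because the times with $\vartheta<1$ and the last incomplete period each contribute at most $2\|h\|_\infty/N$. We present $o^{k_m}$ in round $m$. The claims on $\phi^j_m$ then hold for $N\ge4/\delta$, the last one because $\Phi^j(\vartheta\omega)=0$ whenever $\Phi^j(\omega)=0$.

\emph{Step 2: comparison with a reference run.} Fix $k_0\in K$. For any order of the labels, let $\bz$ be the trajectory just described. Let $\tilde\bz$ be the trajectory with the same labels but with input $o^{k_0}$ in every round. Below, $C$ denotes constants that depend on the system but not on $N$ or on the order of the labels.

On presentation $m$, write $\kappa_r(t)$ and $\tilde\kappa_r(t)$ for the sensor values in the two runs, and let $\Psi_r(t):=\int_{T^0_m}^t(\kappa_r-\tilde\kappa_r)$. The hypothesis and \eqref{eq:chatter} give $|\Psi_r|\le C/N$. By condition (a), both runs stay in a fixed ball, on which the $F_r$ and their derivatives are bounded. So $F_r(\tilde\bz)$ and its time derivative are bounded by $C$, and integration by parts gives
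\[
\Big\|\int_{T^0_m}^t(\kappa_r-\tilde\kappa_r)F_r(\tilde\bz)\Big\|
=\Big\|\Psi_r(t)F_r(\tilde\bz(t))-\int_{T^0_m}^t\Psi_r\,\frac{d}{dt}F_r(\tilde\bz)\Big\|\le\frac CN .
\]
Subtracting the integral equations of the two runs, we get
\[
\|\bz-\tilde\bz\|(t)\le\|\bz-\tilde\bz\|(T^0_m)+\frac CN+C\int_{T^0_m}^t\|\bz-\tilde\bz\| .
\]
This remains true up to $T^2_m$, since the two runs obey the same equation during the pause. Gronwall's inequality, applied to the $M$ rounds in turn, shows that $\|\bz-\tilde\bz\|\le C/N$ throughout. For large $N$, the network discrepancies of the two runs therefore differ by at most $\delta$, for every order of the labels.

\emph{Step 3: the order of the labels.} Draw the order uniformly at random. By condition (b), the output $\tilde x^k_m$ of the reference run at $T^1_m$ is a function of $k_1,\dots,k_{m-1}$. Given these labels, the probability that $k_m=l$ is the proportion $\pi^l_m$ of label $l$ among the last $M-m+1$ labels. By the hypergeometric law, $\pi^l_m$ has mean $M^l/M$ and variance at most $M^l/(M(M-m+1))$. Hence
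\[
\sum_m\E\Big|\frac{\pi^l_m}{M^l}-\frac1M\Big|\le\sum_m\frac1{\sqrt{M^lM(M-m+1)}}\le\frac2{\sqrt{M_*}} .
\]
By \eqref{eq:c},
\[
\E\big[\sigma^k_mc^k_m\mid k_1,\dots,k_{m-1}\big]
=\Big(\frac{\pi^k_m}{M^k}-\frac1M\Big)-\frac1{|K|-1}\sum_{l\ne k}\Big(\frac{\pi^l_m}{M^l}-\frac1M\Big).
\]
Since $\sum_m\sigma^k_mc^k_m=0$, the species discrepancy of the reference run equals $\sum_m\sigma^k_mc^k_m(\tilde x^k_m-\beta/2)$. Its expectation is thus at most $(\beta/2)\cdot4/\sqrt{M_*}$. Averaging over $k$, we find an order for which the reference run has network discrepancy at most $2\beta/\sqrt{M_*}$. Step 2 completes the proof.
\end{proof}

\subsubsection{Proof of Theorem~\ref{th:lower}}

Write $\Delta=\Delta_d(n)$ and $n_0=n|K|$, and take $\mu,\nu$ from Lemma~\ref{lem:dual}. Given $I_0\subset I$ of size $n_0$, split it into blocks $(j_k)_{k\in K}$ of size $n$. Let $\mu_k$ be the product distribution that is $\mu$ on $j_k$, $\nu$ on each other block, and uniform outside $I_0$. Then
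\begin{equation}\label{eq:sep}
\mu_k(\Phi^{j_k})=\Delta,\qquad\mu_l(\Phi^{j_k})=0\quad\text{for }l\ne k .
\end{equation}

\emph{Part (i).} Take any $I_0$. A set of at most $d$ coordinates meets each block in at most $d$ coordinates, so its marginal is the same under every $\mu_k$. Lemma~\ref{lem:avg} therefore applies. The oracle that puts all weight of class $k$ on $j_k$ shows that $\Opt(J_n)\ge\Delta-2\delta$. Choosing $3\delta=\beta/\sqrt{M_*}$ gives the claim.

\emph{Part (ii).} We first choose $I_0$ so that the sensors barely distinguish the $\mu_k$. Use the inner product and the $L^1$ and $L^2$ norms of the uniform distribution on $\{0,1\}^I$. The functions $\chi_j(\omega):=(-1)^{\sum_{i\in j}\omega_i}$, $j\subset I$, form an orthonormal basis. Let $\Pi$ be the orthogonal projection onto the span of $1,\kappa_1,\dots,\kappa_R$, so that $\sum_j\|\Pi\chi_j\|_2^2\le R+1$. By the Cauchy--Schwarz inequality, the average of $\|\Pi\chi_j\|_2$ over $j\in J_r$ is at most $\big((R+1)/\binom{|I|}{r}\big)^{1/2}$. For a uniformly random $I_0$, it follows that
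\[
\E\sum_{j\subset I_0,\ |j|>d}\|\Pi\chi_j\|_2
\le\sum_{r=d+1}^{n_0}\binom{n_0}{r}\sqrt{\frac{R+1}{\binom{|I|}{r}}}
\le\sqrt{R+1}\sum_{r>d}\Big(\frac{n_0^2}{|I|}\Big)^{r/2}\le\frac\rho2,
\]
where $\rho:=4\sqrt{(R+1)(n_0^2/|I|)^{d+1}}$. Here we used $\binom{n_0}{r}/\binom{|I|}{r}\le(n_0/|I|)^r$, $\binom{n_0}{r}\le n_0^r$, and $|I|\ge4n_0^2$. Fix $I_0$ for which the sum is at most $\rho/2$.

Let $f_k$ be the density of $\mu_k$ with respect to the uniform distribution. Let $f$ be the density of the product distribution that is $\nu$ on all blocks and uniform elsewhere. The coefficient $\langle f_k-f,\chi_j\rangle$ has absolute value at most $2$. By the product structure and Lemma~\ref{lem:dual}, it vanishes unless $j\subset I_0$ and $|j\cap j_k|>d$. Thus $h_k:=\Pi(f_k-f)$ satisfies $\|h_k\|_1\le\|h_k\|_2\le\rho$. It has mean zero, because $1$ is in the range of $\Pi$.

We now make the sensor means agree exactly. Set
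\[
\bar h:=\sum_l|h_l|,\qquad Z:=1+\|\bar h\|_1\le1+|K|\rho,\qquad f'_k:=\frac{f_k-h_k+\bar h}{Z}.
\]
Each $f'_k$ is nonnegative with mean $1$, so it is the density of a distribution $\mu'_k$. The projection $\Pi f'_k=\Pi(f+\bar h)/Z$ does not depend on $k$, so Lemma~\ref{lem:avg} applies to $(\mu'_k)_{k\in K}$. Since $h_l$ has mean zero and $0\le\Phi^{j_k}\le1$, we have $|\langle h_l,\Phi^{j_k}\rangle|\le\rho/2$ for all $l$. By \eqref{eq:sep} and $\Delta\le1$, for $l\ne k$,
\[
\mu'_k(\Phi^{j_k})-\mu'_l(\Phi^{j_k})\ge\frac{\Delta-\rho}{Z}\ge\Delta-(Z-1)-\rho\ge\Delta-(|K|+1)\rho .
\]
Hence $\Opt(J_n)\ge\Delta-(|K|+1)\rho-2\delta$, and we conclude as in part (i).\qed

\subsubsection{Proof of Corollary~\ref{cor:size}}

Theorem~\ref{th:oracle}(ii) and Section~\ref{sec:complexity} give the upper bounds. Since $\Delta_0(n)=1>\varepsilon$, we have $1\le d_\varepsilon\le n$ and $\varepsilon':=\Delta_{d_\varepsilon-1}(n)-\varepsilon>0$. Apply Theorem~\ref{th:lower} with $d=d_\varepsilon-1$ and let $M_*\to\infty$. Part (i) excludes every depth below $d_\varepsilon$. Part (ii) shows that an $\varepsilon$-competitive family with at most $R$ reactions has
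\[
R+1\ge\Big(\frac{\varepsilon'}{4(|K|+1)}\Big)^2\Big(\frac{|I|}{n^2|K|^2}\Big)^{d_\varepsilon}.
\]
The estimates of $d_\varepsilon$ follow from \eqref{eq:gap} and from the theorem quoted in Appendix~\ref{app:poly}.\qed

\subsubsection{Proof of Theorem~\ref{th:classes}}

\emph{Part (i).} Write $\Delta=\Delta_d(n)$, and let $\mathbf 1_E$ denote the indicator vector of a family $E$. Assumptions~\ref{as:input} and \ref{as:dec} force $\gamma\le\ell$, so both stated values of $B$ are at least $1$. For $J=J_{\le d}$, set
\[
v^k:=\frac1{\gamma-\ell\Delta}\Big(\sum_{j\in E^k}p_j-\frac{\ell\Delta}{2}\,\mathbf 1_{\{\emptyset\}}\Big).
\]
By Lemma~\ref{lem:primal}, $\|v^k\|_1\le B$, and $v^k\cdot\phi_m$ is at least $1$ if $k_m=k$ and at most $0$ otherwise. If $J$ contains every $E^k$, the vectors $v^k:=\gamma^{-1}\mathbf 1_{E^k}$ have the same properties with $B=\ell/\gamma$. In both cases $\Disc(v^K)=1$, and Theorem~\ref{th:oracle}(i) gives $\Disc\ge1-\Ec(B)$.

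By \eqref{eq:Disc}, $1-\Disc$ is a weighted average of the nonnegative terms $1-x^{k_m}(T^1_m)+x^k(T^1_m)$ with $k\ne k_m$. For a misclassified sample, one of its $|K|-1$ terms is at least $1$. Hence $\Err\le(|K|-1)(1-\Disc)$.

\emph{Part (ii).} Here $\Delta>0$, so $d<n$. Choose $\ell|K|$ disjoint blocks of size $n$ in $I$, and assign $\ell$ of them to each family $E^k$. Let $\mu_k$ be the product distribution that is $\mu$ on the blocks of $E^k$, $\nu$ on the other blocks, and uniform elsewhere. As before, the marginals on at most $d$ coordinates do not depend on $k$. Apply Lemma~\ref{lem:avg} with $\delta=\min(\Delta-\gamma/\ell,\ \beta/\sqrt{M_*})$. The sum $\sum_{j\in E^k}\phi^j_m$ is at least $\ell(\Delta-\delta)\ge\gamma$ if $k_m=k$, and it is zero otherwise. So Assumption~\ref{as:dec} holds, while $\Disc\le3\beta/\sqrt{M_*}$.\qed

\begin{thebibliography}{99}\small

\bibitem[Banda et~al.(2013)]{BTL} P.~Banda, C.~Teuscher, and M.~R. Lakin. Online learning in a chemical perceptron. \emph{Artificial Life}, 19(2), 2013.

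\bibitem[Bogdanov et~al.(2016)]{BIVW} A.~Bogdanov, Y.~Ishai, E.~Viola, and C.~Williamson. Bounded indistinguishability and the complexity of recovering secrets. In \emph{CRYPTO}, 2016.

\bibitem[Buhrman et~al.(1999)]{BCWZ} H.~Buhrman, R.~Cleve, R.~de~Wolf, and C.~Zalka. Bounds for small-error and zero-error quantum algorithms. In \emph{FOCS}, 1999.

\bibitem[Cesa-Bianchi et~al.(2007)]{CMS} N.~Cesa-Bianchi, Y.~Mansour, and G.~Stoltz. Improved second-order bounds for prediction with expert advice. \emph{Machine Learning}, 66, 2007.

\bibitem[Chen et~al.(2025)]{CPS} X.~Chen, S.~Patel, and R.~A. Servedio. A mysterious connection between tolerant junta testing and agnostically learning conjunctions. arXiv:2504.16065, 2025.

\bibitem[de~Wolf(2008)]{dW} R.~de~Wolf. A note on quantum algorithms and the minimal degree of $\varepsilon$-error polynomials for symmetric functions. arXiv:0802.1816, 2008.

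\bibitem[Gollakota et~al.(2020)]{GKK} A.~Gollakota, S.~Karmalkar, and A.~Klivans. The polynomial method is universal for distribution-free correlational SQ learning. arXiv:2010.11925, 2020.

\bibitem[Jaffard and Sbalzarini(2026)]{JS} S.~Jaffard and I.~F. Sbalzarini. Chemical reaction networks learn better than spiking neural networks. arXiv:2603.12060, 2026.

\bibitem[Jaffard et~al.(2024)]{CHANI} S.~Jaffard, S.~Vaiter, and P.~Reynaud-Bouret. CHANI: Correlation-based Hawkes aggregation of neurons with bio-inspiration. arXiv:2405.18828, 2024.

\bibitem[Kahn et~al.(1996)]{KLS} J.~Kahn, N.~Linial, and A.~Samorodnitsky. Inclusion-exclusion: exact and approximate. \emph{Combinatorica}, 16(4), 1996.

\bibitem[Kalai et~al.(2008)]{KKMS} A.~T. Kalai, A.~R. Klivans, Y.~Mansour, and R.~A. Servedio. Agnostically learning halfspaces. \emph{SIAM Journal on Computing}, 37(6), 2008.

\bibitem[Kivinen and Warmuth(1997)]{KW} J.~Kivinen and M.~K. Warmuth. Exponentiated gradient versus gradient descent for linear predictors. \emph{Information and Computation}, 132(1), 1997.

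\bibitem[Klivans and Servedio(2004)]{KSer} A.~R. Klivans and R.~A. Servedio. Learning DNF in time $2^{\tilde O(n^{1/3})}$. \emph{Journal of Computer and System Sciences}, 68(2), 2004.

\bibitem[Klivans and Sherstov(2010)]{KShe} A.~R. Klivans and A.~A. Sherstov. Lower bounds for agnostic learning via approximate rank. \emph{Computational Complexity}, 19(4), 2010.

\bibitem[Koekoek et~al.(2010)]{KLSw} R.~Koekoek, P.~A. Lesky, and R.~F. Swarttouw. \emph{Hypergeometric Orthogonal Polynomials and Their $q$-Analogues}. Springer, 2010.

\bibitem[Linial and Nisan(1990)]{LN} N.~Linial and N.~Nisan. Approximate inclusion-exclusion. \emph{Combinatorica}, 10(4), 1990.

\bibitem[Nisan and Szegedy(1994)]{NS} N.~Nisan and M.~Szegedy. On the degree of Boolean functions as real polynomials. \emph{Computational Complexity}, 4(4), 1994.

\bibitem[Poole et~al.(2023)]{POG} W.~Poole, T.~E. Ouldridge, and M.~Gopalkrishnan. Autonomous learning of generative models with chemical reaction network ensembles. arXiv:2311.00975, 2023.

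\bibitem[Sherstov(2011)]{She} A.~A. Sherstov. The pattern matrix method. \emph{SIAM Journal on Computing}, 40(6), 2011.

\bibitem[Streeter and McMahan(2012)]{SM} M.~Streeter and H.~B. McMahan. No-regret algorithms for unconstrained online convex optimization. In \emph{NIPS}, 2012. arXiv:1211.2260.

\bibitem[Warga(1972)]{Warga} J.~Warga. \emph{Optimal Control of Differential and Functional Equations}. Academic Press, 1972.

\bibitem[Williamson(2021)]{Wil} C.~Williamson. Sharp indistinguishability bounds from non-uniform approximations. arXiv:2103.07842, 2021.

\end{thebibliography}
\end{document}
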